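# Efficient consequentialist cooperation with any number of players

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents can keep each other cooperating by watching their own rewards, since at an efficient outcome one can gain only at the other's expense. With three or more agents this argument fails. A cheater can exploit some partners while keeping the rest satisfied, and the outcome with the highest total reward may be unsustainable by any strategies. We show that Pareto efficiency survives in two broad settings. We study finite games, repeated without discounting, in which each player privately observes its own noisy reward. First, if each player has a defecting action that is worst for all the others, there is a Pareto-efficient equilibrium in which players send no messages and condition only on their own rewards. Second, for arbitrary payoffs, there is a Pareto-efficient equilibrium if players can exchange bits with their neighbors in a connected interaction network. Neither result assumes that all deviations are detectable, that deviators are identifiable, or that the network is 2-connected.

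## 1 Introduction

Multi-agent reinforcement learning often studies social dilemmas, in which agents pursuing their own rewards end up collectively worse off (Leibo et al., 2017; Perolat et al., 2017). The classical remedy is to reciprocate, as tit-for-tat does (Axelrod, 1984). But an agent drawing on a shared resource rarely sees what the others have done. Often it knows only how well it has fared.

Peysakhovich & Lerer (2018) proposed that this can be enough. Their consequentialist conditional cooperation (CCC) agent cooperates while its average reward is above a threshold and defects otherwise. In two-player ergodic games, they showed that CCC cooperates with a cooperator, and that a partner gains nothing by holding it below the threshold. With two players the victim of a deviation knows who is responsible, and is also the only possible punisher.

In a larger group, the victim may be too weak to punish while those who could punish have noticed nothing. The cheater may compensate them so that they never do. And an agent whose reward has fallen may not know whom to blame. Section 4 gives a three-player game in which full cooperation maximizes total reward and benefits everyone, yet no equilibrium achieves it. So the folk theorem fails, and it is unclear whether any efficient outcome is an equilibrium.

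Our main contribution is to show that one always is, for any number of players in an undiscounted repeated game, under either of two conditions. Theorem 1 assumes that each player has a defecting action which is worst for everybody else. It allows any pattern of who affects whom, including one-way effects, and its strategies use only the agent's own rewards. Theorem 2 allows arbitrary payoffs on any connected network, provided neighbors can exchange bits.

The method is to choose the cooperative outcome together with the incentives. Brief tests spread a victim's alarm as far as it can be forced to go. The groups that a cheater can still keep uninformed turn out to be nested, or arranged in a tree. Because of this structure, the demands of the players tempted to cheat can be met together, and a fixed point argument gives an efficient outcome at which nobody is tempted.

### 1.1 Related Work

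The closest earlier result is due to Lehrer (1992). He characterized undiscounted equilibrium payoffs for two players with deterministic signals who see their own payoffs. All efficient individually rational payoffs are among them. We borrow two of his ideas: a profitable deviation from an efficient outcome must hurt someone, and a player can be tested by asking what it observed. Ashkenazi-Golan & Lehrer (2019) study the two-player problem with discounting. Tomala (1999) allows more players, but everyone sees the whole payoff vector.

Work on networks has mostly sought conditions for a folk theorem. Laclau (2014) obtains one for players who see only their own payoffs, using costless communication, payoffs that are sensitive to deviations, and an identifiability condition. Renault & Tomala (1998) and Wolitzky (2015) show the importance of 2-connectedness, which stops any one player from blocking the flow of information. Wolitzky also shows that transferable tokens can replace it. Nava & Piccione (2014) obtain efficiency on general networks for a class of two-action games with local monitoring. To our knowledge, none of this work gives a general existence theorem for efficient equilibria where the folk theorem fails.

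Our strategies build on statistical review (Radner, 1985) and contagious punishment (Kandori, 1992). Our existence arguments are related in spirit to nonemptiness of the core under concavity (Scarf, 1971) and in hierarchies (Demange, 2004), though we use neither result. Weighting deviations by the positive part of their gain follows Nash (1951).

## 2 Consequentialist Strategies for Many Players

**Definition 1.** A *repeated game with observed rewards* has players $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $A_i$ and finite signal sets $Y_i$. In each round the players simultaneously choose $a\in A=\prod_iA_i$. A profile of signals is then drawn from a distribution depending only on $a$. Player $i$ sees its own action and signal, and its reward is a function of these two with values in $[0,1]$.

The game is commonly known, and signals may be arbitrarily correlated across players. We write $r_i(a)$ for the expected reward and extend $r_i$ to independent mixed actions. A round can be a whole episode of a finite-horizon partially observed Markov game that resets between episodes. An action is then a deterministic policy for the episode, and a signal is the trajectory the player sees.

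**Definition 2.** A *plan* is a distribution $x\in\Delta(A)$, with payoff $r(x)=\sum_ax(a)r(a)$. It is *efficient* if no plan gives every player at least as much and some player more.

A plan says how often each profile appears in a fixed schedule. It requires no shared randomness.

**Definition 3.** A strategy profile *sustains* $x$ if it gives three guarantees:

1. **Cooperation Is Reached:** The expected average rewards over the first $T$ rounds converge to $r(x)$.
2. **Cheating Gains Nothing:** For every $\varepsilon>0$ and all large $T$, no player $d$ has a unilateral deviation with expected $T$-round average above $r_d(x)+\varepsilon$.
3. **Mistakes Are Forgiven:** Both guarantees also hold for play after any finite history.

The first two say that the profile is a uniform equilibrium. Our first theorem uses the following notion of a social dilemma.

**Assumption 1 (Harmful Defection).** Each player $i$ has a mixed action $D_i$ such that $r_j(D_i,a_{-i})\le r_j(a)$ for all $a\in A$ and all $j\ne i$.

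In public goods games $D_i$ is contributing nothing, and in standard common pool games it is taking as much as possible. We assume no symmetry, additivity or concavity, and $D$ need not be an equilibrium.

**Theorem 1.** *Under Assumption 1, some efficient plan is sustained by strategies that use no messages and no shared randomness. Each player's behavior depends only on the clock and on its own average rewards over prescheduled blocks of rounds.*

Section 6.4 gives a weaker condition for the same conclusion. It also covers all two-player games and all sums of separate bilateral games. For completely general payoffs we allow a little communication.

**Assumption 2 (Local Talk).** There is a connected undirected graph $G$ on $N$ such that the distribution of each player's signal depends only on its own and its neighbors' actions. Between rounds, neighbors can exchange a finite sequence of one-bit messages.

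**Theorem 2.** *Under Assumption 2, some efficient plan is sustained, without shared randomness, whatever the payoffs and whatever the graph.*

Here players use their own actions, signals and received messages. If $G$ is complete the result is easy, since a victim can ask everyone to revert to a static equilibrium. The difficulty comes from players who separate the graph, because they can suppress or forge everything that passes through them.

## 3 Construction of the Strategies

Both constructions divide time into *epochs* with an accuracy parameter $\varepsilon$. Every player starts an epoch *calm* and may become *alarmed* for the rest of it. Each epoch is played afresh, and $\varepsilon$ decreases slowly to zero. An epoch consists of $\lceil1/\varepsilon\rceil$ *cycles*, and a cycle is a fixed list of *blocks* of rounds. All proofs are in the appendix.

### 3.1 Cooperation without Messages

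We first describe which groups a cheater can keep uninformed. For $d\in U\subseteq N$, write $H=U\setminus\{d\}$ and $O=N\setminus U$. If $d$ plays $\alpha\in\Delta(A_d)$ and $H$ follows $a$, then $k\in U$ is guaranteed
$$w_k^{d,U}(\alpha,a)=\min_{b\in A_O}r_k(\alpha,a_H,b).$$

**Definition 4.** The pair $(d,U)$ is a *screen*, with *head* $d$, if:

- **(S1)** For each $h\in H$ and each tuple $\xi_H$ of mixed actions, $\min_{a_d}r_h(a_d,\xi_H,b)$ does not depend on $b\in A_O$.
- **(S2)** For each $a\in A$, the set $P_{d,U}(a)=\{\alpha: w_h^{d,U}(\alpha,a)\ge r_h(a)\text{ for all }h\in H\}$ is nonempty.

Condition (S1) says that outsiders cannot do a member of $H$ a favor that $d$ is unable to cancel. Condition (S2) says that $d$ can protect $H$ from any harm the outsiders do. The *gain* of a screen at a plan $x$ is
$$\gamma_{d,U}(x)=\sum_ax(a)\big(g_{d,U}(a)-r_d(a)\big),\qquad g_{d,U}(a)=\max_{\alpha\in P_{d,U}(a)}w_d^{d,U}(\alpha,a).$$

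**Proposition 1.** *Every game has an efficient plan at which no screen has positive gain.*

Given such a plan $x$ and a sample size $m$, we build a cycle as follows. Each block has a calm profile $\xi$ and an alarmed profile $\eta$.

- For each $a\in A$ there is a *work block* of length $m+\lfloor x(a)m/\varepsilon\rfloor$, with $\xi=a$ and $\eta=D$.
- For each pair $(d,U)$ violating (S1) there is an *audit block* of length $m$. Choose $h,\xi_H,b,b'$ with
$$\Delta_{d,U}=\min_{a_d}r_h(a_d,\xi_H,b')-\min_{a_d}r_h(a_d,\xi_H,b)>0,$$
and let $a_d^*$ attain the second minimum. Set $\xi=(a_d^*,\xi_H,b)$ and $\eta=(a_d^*,\xi_H,b')$.

In an audit, the victims alert $h$ by giving it a reward that is unexpectedly high.

**Algorithm 1: Audited CCC as player $i$ (one epoch)**

```
status <- calm
for each cycle:
    for each block with profiles (xi, eta):
        in each round, draw an action from xi_i if calm, else from eta_i
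        record own average reward over the block
    if some block average differed from r_i(xi) by more than epsilon:
        status <- alarmed
```

**Proposition 2.** *Under Assumption 1, epochs of Algorithm 1 with suitable parameters sustain every plan at which no screen has positive gain.*

Propositions 1 and 2 give Theorem 1.

### 3.2 Cooperation with Local Talk

Without Assumption 1, an action that punishes one neighbor may reward another. A player therefore needs to know from which direction a deviation came. We use the following tradeoff. If a player can tell two neighbors' deviations apart, it can aim its punishment. If it cannot, one neighbor can alert the other by making the player fail a quiz about what it has seen.

For a mixed profile $\xi$, let $Q_i(\xi)$ be the vector listing, for each $a_i\in A_i$, the distribution of $i$'s signal under $(a_i,\xi_{-i})$. We use the maximum norm on these vectors.

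**Definition 5.** Distinct neighbors $j,k$ of $i$ are *confusable at $i$* if there are a mixed profile $\xi$ and mixed actions $\alpha_j,\alpha_k$ with
$$Q_i(\alpha_j,\xi_{-j})=Q_i(\alpha_k,\xi_{-k})\ne Q_i(\xi).$$
Fix one such witness for each ordered confusable triple $(i,j,k)$. Let $G^+$ be $G$ with all these edges $jk$ added. A *community* is the vertex set of a bridge or of a maximal 2-connected subgraph of $G^+$.

Joining each player to the communities containing it gives a tree, a version of the standard block-cut tree. For $p\ne i$, let $B(i,p)$ be the first community on the tree path from $i$ to $p$. Two players $p,p'$ lie in the same component of $G^+-i$ exactly when $B(i,p)=B(i,p')$. In particular, this holds if they are confusable at $i$. The word "neighbor" always refers to $G$, and neighbors $i,j$ satisfy $B(i,j)=B(j,i)$.

A *threat* $\theta$ specifies a mixed action $\theta_{j,B}(a)$ for each community $B$, member $j$ and profile $a$. Let $C$ be a set of communities containing $i$, thought of as those that $i$ has alarmed. Let $z_{i,C}(a)$ be the profile in which each neighbor $j$ plays $\theta_{j,B(i,j)}(a)$ if $B(i,j)\in C$, and $a_j$ otherwise. Define
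$$P_{i,C}(a)=\{\alpha\in\Delta(A_i): r_h(\alpha,a_{-i})=r_h(a)\text{ for all neighbors }h\text{ with }B(i,h)\notin C\},$$
$$g_{i,C}(a)=\max_{\alpha\in P_{i,C}(a)}r_i(\alpha,z_{i,C}(a)),\qquad \gamma_{i,C}(x,\theta)=\sum_ax(a)\big(g_{i,C}(a)-r_i(a)\big).$$
The polytope $P_{i,C}(a)$ is nonempty because it contains $a_i$.

**Proposition 3.** *Under Assumption 2, there are an efficient plan $x$ and a threat $\theta$ with $\gamma_{i,C}(x,\theta)\le0$ for all $i$ and $C$.*

In the strategies, an alarmed player is alarmed *toward* one of its communities. Besides $\varepsilon$ and $m$, they use a tolerance $\delta$ and a number of repetitions $\ell$.

**Algorithm 2: CCC with quizzes (one cycle)**

Before each block, every player tells its neighbors whether it is alarmed.

- For each $a\in A$ there is a *work block* of length $m+\lfloor x(a)\ell m/\varepsilon\rfloor$. A player $p$ alarmed toward $B$ plays $\theta_{p,B}(a)$. A calm player plays uniformly with probability $\delta/(2n)$ in each round, and otherwise plays $a_p$. Its *baseline* for the block is $a$.
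- For each confusable triple $(i,j,k)$ there are $\ell$ *quiz blocks* of length $m$. Put $\xi^0=\xi$ and $\xi^1=(\alpha_j,\xi_{-j})$.
  - Player $j$ secretly draws a fair bit $\beta$ and plays $\xi_j^\beta$ throughout the block.
  - If $k$ is alarmed, it secretly draws a fair bit $\beta'$, and plays $\alpha_k$ if $\beta'=1$. In all other cases it plays $\xi_k$.
  - Player $i$ plays uniformly, and everyone else follows $\xi$.
  - Afterwards $i$ sends $j$ its guess of $\beta$, choosing whichever of $Q_i(\xi^0),Q_i(\xi^1)$ is closer to its estimate $\hat Q_i$. Then $j$ reports $\beta$ to $i$, whose baseline is $\xi^\beta$ for the reported bit.

A player $p$ with a baseline forms $\hat Q_p$ by dividing the frequency of each action and signal pair by the probability with which it chose that action. After each block, a calm player $p$ applies the first of these rules whose condition holds:

1. If a neighbor $j$ announced an alarm, become alarmed toward $B(p,j)$.
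2. If $p$ has a baseline $\zeta$ and $\|\hat Q_p-Q_p(\zeta)\|>\varepsilon$, find a neighbor $j$ whose polytope $L_j=\{Q_p(\alpha,\zeta_{-j}):\alpha\in\Delta(A_j)\}$ is nearest to $\hat Q_p$. Become alarmed toward $B(p,j)$.
3. If a neighbor $i$ has just guessed $p$'s bit $\beta$ wrongly, become alarmed toward $B(p,i)$.

**Proposition 4.** *Under Assumption 2, if $\gamma_{i,C}(x,\theta)\le0$ for all $i$ and $C$, then epochs of Algorithm 2 with suitable parameters sustain $x$.*

Propositions 3 and 4 give Theorem 2.

## 4 Examples

Both examples satisfy Assumption 1, with $D_i$ meaning "give nothing". Each player sees only its own reward, without noise. We leave rewards unscaled.

### 4.1 Example: The Middleman

Players 1 and 2 can each pay 1 to give the other 4. Separately, player 2 can pay 3 to give player 3 a reward of 8, and player 3 can pay 1 to give player 2 a reward of 2. Making all four gifts is the only way to maximize total reward. It pays $(3,2,7)$, against $(0,0,0)$ for defection.

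No strategies sustain this payoff, even with local talk. Any that did would make each gift with long-run frequency one. Player 2 can read player 1's action from its own reward. So it can run its strategy against the real player 1 and a privately simulated player 3, while giving the real player 3 nothing. Its play with player 1 has the same distribution as before, and it earns at least $3>2$.

Now let player 2 give to player 3 only half the time, keeping the other gifts. This plan pays $(3,3.5,3)$. It is efficient because it maximizes $8r_1+8r_2+3r_3$. Screens $(d,N)$ never have positive gain at an efficient plan, and the screens $(d,\{d\})$ secure 0. The only others are $(2,\{1,2\})$ and $(2,\{2,3\})$, which secure player 2 averages of 3 and $1/2$. By Proposition 2, this plan is sustained.

### 4.2 Example: The Gift Ring

Player 1 can give 6 to player 2 at cost 3. Player 2 can give 6 to player 3, and player 3 can give 6 to player 1, each at cost 1. Player 1 can also supply player 3 directly at cost 2, but player 3 can use only one gift per round. Passing gifts around the ring maximizes total reward and pays $(3,5,5)$.

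Plain reward thresholds do not sustain this plan. Player 1 can abandon player 2 and supply player 3 itself, earning 4 while player 3 sees no change. However, $(1,\{1,3\})$ violates (S1). In its audit player 3 expects no gift, the alarmed player 2 sends one, and player 1 cannot take it back.

Apart from $(d,\{d\})$ and $(d,N)$, the only screens are $(1,\{1,2\})$ and $(3,\{1,3\})$. No screen has positive gain, so Algorithm 1 sustains the ring.

## 5 Conclusion, Limitations and Future Work

With many players, limited observation can rule out the outcome with the highest total reward. Under either of our assumptions, it never rules out all efficient outcomes. This matters for the design of agents. Training cooperative policies on the sum of rewards and adding enforcement afterwards can fail, as in the Middleman, and the weights on the players' rewards have to be chosen with enforcement in mind.

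Our results concern long-run average rewards and deviations by a single player. They do not give exact equilibria at a fixed discount factor. Unlike the two-player result of Peysakhovich & Lerer, they do not allow a state to persist between rounds. The plans come from fixed point theorems, and the number of audits can be exponential in $n$, so we make no claim of computational efficiency.

We have not settled whether both assumptions can be dropped together. The remaining question is whether every repeated game with observed rewards has an efficient equilibrium without messages.

## 6 Technical Appendix

### 6.1 Common Tools

We use Kakutani's fixed point theorem, Azuma's inequality, and the bound of Hoffman (1952). The last says that for a fixed solvable finite system of linear inequalities, a point violating each by at most $\varepsilon$ is within $O(\varepsilon)$ of a solution. Constants in $O(\cdot)$ never depend on $\varepsilon,\delta,\ell,m$ or on the deviation.

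**Lemma 1.** *Suppose that for each $k$ there is a strategy profile for $T_k$ rounds whose expected average rewards are within $1/k$ of $r(x)$, and against which no player $d$ can expect an average above $r_d(x)+1/k$. Then a concatenation of these profiles sustains $x$.*

*Proof.* For $k=1,2,\dots$, play the $k$-th profile afresh $n_k$ times, where $n_kT_k\ge kT_{k+1}$. Players who follow the profile ignore earlier epochs, so both bounds hold in each epoch conditional on any past. The epoch in progress at time $T$ has length $o(T)$. Averaging over epochs gives all three guarantees. ∎

Let $\Psi(x)$ be the set of plans $x'$ that maximize $\sum_ir_i(x')$ subject to $r(x')\ge r(x)$.

**Lemma 2.** *The correspondence $\Psi$ has nonempty convex values and a closed graph. Its values consist of efficient plans, and the set of efficient plans is closed.*

*Proof.* Nonemptiness, convexity and efficiency follow from the definition. By linear programming duality, the optimal value is a minimum of finitely many affine functions of $r(x)$. It is therefore continuous in $x$, which gives the closed graph. Finally, $x$ is efficient exactly when $x\in\Psi(x)$. ∎

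### 6.2 Proof of Theorem 1

The argument has four parts. Part 1 shows that a screen can be shrunk to fit inside another without loss to its head. Part 2 uses this to select screens that can operate together and that protect every tempted player. Part 3 turns this into a fixed point, proving Proposition 1. Part 4 shows that a cheater is limited to screens, proving Proposition 2.

**(Part 1)** *If $(d,U)$ and $(e,V)$ are screens with $e\in U$ and $d\notin V$, then $(e,U\cap V)$ is a screen and $g_{e,U\cap V}\ge g_{e,V}$.*

Let $I=U\cap V$, so that $I\subseteq U\setminus\{d\}$. To check (S1), fix $h\in I\setminus\{e\}$ and mixed actions $\xi$ for $I\setminus\{e\}$. Put
$$f(b)=\min_{a_e}r_h(a_e,\xi,b),\qquad b\in A_{N\setminus I}.$$
By (S1) for $(e,V)$, the function $f$ does not depend on the actions of $N\setminus V$. These include $b_d$, so
$$f(b)=\min_{a_e}\min_{b_d}r_h(a_e,\xi,b).$$
By (S1) for $(d,U)$, the right side does not depend on the actions of $N\setminus U$. Hence $f$ is constant.

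Next fix $k\in I$, $a\in A$, $\alpha\in\Delta(A_e)$ and $b\in A_{N\setminus I}$. Let $b'$ be $b$ with the actions of $V\setminus U$ replaced by those in $a$. Using (S1) for $(d,U)$ in the middle step,
$$r_k(\alpha,a_{I\setminus\{e\}},b)\ \ge\ \min_{b_d}r_k(\alpha,a_{I\setminus\{e\}},b)\ =\ \min_{b'_d}r_k(\alpha,a_{I\setminus\{e\}},b')\ \ge\ w_k^{e,V}(\alpha,a).$$
Thus $w_k^{e,I}\ge w_k^{e,V}$ for all $k\in I$. It follows that $P_{e,V}(a)\subseteq P_{e,I}(a)$, which gives (S2), and that $g_{e,I}\ge g_{e,V}$.

**(Part 2)** Call a set of screens *closed* if it contains $(e,U\cap V)$ whenever it contains $(d,U)$ and $(e,V)$ as in Part 1.

*For each nonempty closed set $\mathcal S$ there is a linear map $F_{\mathcal S}:\Delta(A)\to\Delta(A)$ with the following property. If all screens in $\mathcal S$ have positive gain at $x$, then moving from $x$ to $F_{\mathcal S}x$ hurts no head of a screen in $\mathcal S$ and strictly helps at least one.*

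Let $J$ be the set of these heads. For each $d\in J$, choose $(d,U_d)\in\mathcal S$ with $|U_d|$ minimal. Suppose $d,e\in J$ satisfy $e\in U_d$ and $d\notin U_e$. Closedness and minimality give $U_e\subseteq U_d\setminus\{d\}$. Hence
$$e\in U_d\ \text{ and }\ d\notin U_e\quad\Longrightarrow\quad|U_e|<|U_d|.\tag{1}$$

Go through $J$ in order of nonincreasing $|U_d|$. Select a player unless it belongs to the set of a player already selected. The selected sets cover $J$. If $d$ is selected before $e$, then $e\notin U_d$ by construction. Also $d\notin U_e$, since otherwise (1) with the roles exchanged would give $|U_d|<|U_e|$. So each selected set contains exactly one selected player.

Define $F_{\mathcal S}x$ by drawing $a$ from $x$. Each selected $d$ independently plays a fixed mixed action attaining $g_{d,U_d}(a)$, and everyone else follows $a$. For each selected $d$, all of $U_d\setminus\{d\}$ follows $a$, so the guarantees $w^{d,U_d}$ apply. Player $d$ receives at least $g_{d,U_d}(a)$, and each other $h\in U_d$ receives at least $r_h(a)$. Averaging over $a$ proves the claim.

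**(Part 3)** Let $\mathcal S(x,t)$ be the set of screens with gain greater than $t$ at $x$. It is closed by Part 1. Let $F_\emptyset$ be the identity and define
$$\Phi(x)=\int_0^1F_{\mathcal S(x,t)}\,x\;dt.$$
If $x_k\to x$, then for all but finitely many $t$ we eventually have $\mathcal S(x_k,t)=\mathcal S(x,t)$. So $\Phi$ is continuous. By Lemma 2 and Kakutani's theorem, some $x$ lies in $\Psi(\Phi(x))$. This plan is efficient and satisfies $r(x)\ge r(\Phi(x))$.

Suppose the largest gain at $x$ is $t^*\in(0,1]$. On an interval just below $t^*$, the set $\mathcal S(x,t)$ equals a fixed nonempty set $\mathcal S^*$. Let $d$ be a head that is strictly helped by $F_{\mathcal S^*}$. For every $0\le t<t^*$, player $d$ heads a screen in $\mathcal S(x,t)$, so it is not hurt by $F_{\mathcal S(x,t)}$. For $t\ge t^*$ the map is the identity. Therefore $r_d(\Phi(x))>r_d(x)$, a contradiction. This proves Proposition 1.

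**(Part 4)** Consider one epoch of Algorithm 1, with $2\varepsilon$ smaller than every $\Delta_{d,U}$. Let $d$ use any strategy, and call the other players *honest*. In a given cycle let $H$ be the calm honest players, $O$ the alarmed ones, and $U=H\cup\{d\}$. In a given block let $\bar\alpha$ be the empirical distribution of $d$'s actions.

For each player $k$, the differences between its reward in round $t$ and $r_k(a_d^t,\xi_H,\eta_O)$ are martingale differences bounded by 1. So its block average is within $\varepsilon$ of $r_k(\bar\alpha,\xi_H,\eta_O)$, except with probability at most $2e^{-m\varepsilon^2/2}$. An epoch has $O(1/\varepsilon)$ blocks. For large $m$, all these estimates hold together with probability at least $1-\varepsilon$, and we work on this event.

Call a cycle *quiet* if no honest player becomes alarmed in it. At most $n-1$ cycles are not quiet. In each block of a quiet cycle,
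$$|r_h(\bar\alpha,\xi_H,\eta_O)-r_h(\xi)|\le2\varepsilon\qquad\text{for all }h\in H.\tag{2}$$
If $(d,U)$ violated (S1), the left side would be at least $\Delta_{d,U}$ in its audit block, for the chosen $h$. So (S1) holds.

In the work block for $a$, there is a mixed action $\alpha'$ with
$$w_k^{d,U}(\alpha',a)\ge r_k(\bar\alpha,a_H,D_O)\qquad\text{for all }k\in U.\tag{3}$$
Indeed $\alpha'=\bar\alpha$ works, by applying Assumption 1 to the members of $O$ one at a time.

By (2) and (3), $\alpha'$ satisfies the linear inequalities defining $P_{d,U}(a)$ up to $2\varepsilon$. There are finitely many such systems, each on a compact simplex. So for small $\varepsilon$ this forces $P_{d,U}(a)\ne\emptyset$. Every $a$ has a work block, and therefore $(d,U)$ is a screen.

By Hoffman's bound, $\alpha'$ is within $O(\varepsilon)$ of $P_{d,U}(a)$. By (3) with $k=d$, player $d$ averages at most $g_{d,U}(a)+O(\varepsilon)$ in this block. The block takes a share $x(a)+O(\varepsilon)$ of the cycle, and audits take a share $O(\varepsilon)$. So $d$'s average over a quiet cycle is at most
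$$r_d(x)+\gamma_{d,U}(x)+O(\varepsilon)\le r_d(x)+O(\varepsilon).$$
The other cycles and the exceptional event add $O(\varepsilon)$ to its expected average over the epoch.

If nobody deviates, the same concentration bound applied to $r_k(\xi)$ shows that with probability at least $1-\varepsilon$ nobody becomes alarmed. The expected average rewards are then $r(x)+O(\varepsilon)$. Lemma 1 now gives Proposition 2. ∎

### 6.3 Proof of Theorem 2

The idea is to let each player's threat be an average of its own most tempting deviations. Part 1 uses the tree to build a single plan in which all these deviations occur, each against exactly the threats it would provoke. Part 2 applies a fixed point argument, proving Proposition 3. Part 3 shows that alarms point toward the cheater. Part 4 shows that they fill whole components of $G^+-d$, proving Proposition 4.

**(Part 1)** Fix $M>0$, a plan $x$, a threat $\theta$, and actions $\alpha_{i,C}(a)\in P_{i,C}(a)$ for all $i$, all $a$ and all nonempty $C$. Give player $i$ the following *options*, each with a set of communities, an action and a weight $\omega$:

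- For each nonempty $C$, a *selfish* option with set $C$, action $\alpha_{i,C}(a)$ and weight $M\max\{\gamma_{i,C}(x,\theta),0\}$.
- For each community $B\ni i$, an *idle* option with set $\{B\}$, action $a_i$ and weight 1.

Let $W_{i,B}\ge1$ be the total weight of $i$'s options whose set contains $B$. Let $\theta'_{i,B}(a)$ be the weighted average of their actions. Players and communities form a tree, so there are unique positive numbers $\kappa_i,\nu_B$ with $\kappa_1=1$ and
$$\kappa_iW_{i,B}=\nu_B\qquad\text{whenever }i\in B.$$

A *configuration* consists of two things. The first is a nonempty set $\mathcal B$ of communities which, together with their members, forms a connected subtree. These members are called *active*. The second is an option $o_i$ for each active $i$, whose set is exactly $\{B\in\mathcal B:i\in B\}$. Give the configuration the weight
$$\prod_{i\text{ active}}\kappa_i\,\omega(o_i)\ \prod_{B\in\mathcal B}\nu_B^{\,1-|B|}.$$

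Fix any active $i$. Each $B\in\mathcal B$ equals $B(j,i)$ for exactly $|B|-1$ active players $j\ne i$. The weight is therefore also
$$\kappa_i\,\omega(o_i)\prod_{j\text{ active},\ j\ne i}\frac{\omega(o_j)}{W_{j,B(j,i)}}.\tag{4}$$

The product in (4) is the probability that the following process yields the configuration. Player $i$ opens the communities in the set of $o_i$. When a community $B$ is opened, each of its other members independently draws an option containing $B$, with probability proportional to its weight. That member then opens the remaining communities of its option.

Two facts follow. The configurations in which $i$ uses option $o$ have total weight $\kappa_i\omega(o)$. And conditional on $i$ using $o$, the other members $j$ of each community $B$ in the set of $o$ draw their options independently, with average action $\theta'_{j,B}(a)$.

Let $Z$ be the total weight of all configurations, which is positive because of the idle options. Define a plan $\Phi$ by drawing $a$ from $x$ and, independently, a configuration with probability proportional to its weight. Active players independently play their options' actions, and the others follow $a$. Both $\Phi$ and $\theta'$ are continuous in $(x,\theta,\alpha)$.

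We now compute rewards under $\Phi$, using that the subtree is connected. An inactive player $h$ has at most one active neighbor $i$, and then $B(i,h)\notin\mathcal B$. By the definition of $P_{i,C}(a)$, player $h$ receives exactly $r_h(a)$. If $i$ is active, every neighbor $j$ with $B(i,j)\notin\mathcal B$ is inactive. So, conditional on using an option with set $C$, player $i$ faces exactly $z_{i,C}(a)$ computed with $\theta'$.

**(Part 2)** Consider the correspondence sending $(x,\theta,\alpha)$ to all triples $(x',\theta',\alpha')$ in which $x'\in\Psi(\Phi)$, the threat $\theta'$ is as above, and each $\alpha'_{i,C}(a)$ attains $g_{i,C}(a)$ under $\theta$. Its domain is compact and convex. It has nonempty convex values and a closed graph, so it has a fixed point.

At the fixed point, $\theta'=\theta$. A selfish option then changes $i$'s expected reward by exactly $\gamma_{i,C}$. An idle option lowers it by at most 1, and there are at most $n$ idle options. Since $r(x)\ge r(\Phi)$,
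$$0\ \ge\ r_i(\Phi)-r_i(x)\ \ge\ \frac{\kappa_i}{Z}\Big(M\sum_{C\ne\emptyset}\max\{\gamma_{i,C},0\}^2-n\Big).$$
Thus $x$ is efficient and $\gamma_{i,C}(x,\theta)\le\sqrt{n/M}$ for all nonempty $C$.

Let $M\to\infty$ and pass to a limit point $(x,\theta)$. The gains are continuous, and $x$ is efficient by Lemma 2. Finally $\gamma_{i,\emptyset}\le0$, since a positive value would help $i$ without changing anyone else's reward. This proves Proposition 3.

**(Part 3)** We choose the parameters of Algorithm 2 in order.

- Take $\varepsilon$ small enough that $\|Q_i(\xi^1)-Q_i(\xi^0)\|>2\varepsilon$ in every quiz.
- If distinct neighbors $j,k$ of $p$ are not confusable at $p$, then at any baseline $\zeta$ the polytopes $L_j,L_k$ meet only in $Q_p(\zeta)$. There are finitely many baselines. By compactness we can take $\delta<\varepsilon/2$ such that, in all these cases, every point of $L_k$ within $2\delta$ of $L_j$ is within $\varepsilon/2$ of $Q_p(\zeta)$.
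- Take $\ell$ with $n^3\lceil1/\varepsilon\rceil(3/4)^\ell\le\varepsilon$.

Let $d$ use any strategy, including false messages, and let $\bar\alpha$ be its empirical action distribution in a block. By Azuma's inequality, for large $m$ the following hold throughout the epoch with probability at least $1-\varepsilon$.

(a) Whenever an honest $p$ has a baseline $\zeta$ and its honest neighbors are calm, $\|\hat Q_p-Q_p(\bar\alpha,\zeta_{-d})\|\le\delta$.

(b) In each work block, $d$'s average reward is within $\varepsilon$ of the expected reward of $\bar\alpha$ against the honest players' mixed actions.

In (a), sampling error and the neighbors' uniform exploration each contribute at most $\delta/2$. A false report of $\beta$ by $d$ changes only $\zeta_d$, so it does not affect (a). We work on the event that (a) and (b) hold.

For honest $p$, say that $p'\ne p$ is *behind* $p$ if $B(p,p')\ne B(p,d)$. Such a player is honest, and each of its neighbors is $p$ or is behind $p$.

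*Claim. While an honest $p$ is calm, everyone behind $p$ is calm. If $p$ becomes alarmed, it is alarmed toward $B(p,d)$.*

We use induction over blocks. Suppose that $p$ and everyone behind $p$ are calm at the start of a block. A player $p'$ behind $p$ has only calm honest neighbors. So rule 1 does not apply to it. By (a), rule 2 does not apply either, and $p'$ answers any quiz correctly.

Hence a player behind $p$ can become alarmed only through a wrong answer from $p$ itself. In that case $\hat Q_p$ is more than $\varepsilon$ from $Q_p(\xi^\beta)$, and $\beta$ is reported truthfully. So $p$ becomes alarmed too. This proves the first statement.

If $p$ becomes alarmed by rule 1 or 3, the neighbor responsible is not behind $p$, so the direction is $B(p,d)$. If it becomes alarmed by rule 2, then rule 1 did not apply, so its honest neighbors are calm. By (a), the point $q=Q_p(\bar\alpha,\zeta_{-d})$ is within $\delta$ of $\hat Q_p$ and more than $\varepsilon/2$ from $Q_p(\zeta)$. Thus $d$ is a neighbor and $q\in L_d$. The nearest polytope $L_j$ is within $\delta$ of $\hat Q_p$, hence within $2\delta$ of $q$. By the choice of $\delta$, either $j=d$, or $j$ and $d$ are confusable at $p$. In both cases $B(p,j)=B(p,d)$. This proves the claim.

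**(Part 4)** Again at most $n-1$ cycles are not quiet. In a quiet cycle, rule 1 ensures that no edge of $G$ joins a calm honest player to an alarmed one. The same holds for an added edge $jk$ between honest players who are confusable at an honest $i$, since both are neighbors of $i$.

Suppose instead that $j,k$ are confusable at $d$, with $j$ calm and $k$ alarmed at the start of a cycle. In a quiz $(d,j,k)$, the cases $(\beta,\beta')=(1,0)$ and $(0,1)$ give $d$ the same signal distribution for each of its actions. Its observations up to its guess therefore have the same law in both cases, whatever strategy it uses. Conditional on the past, it guesses wrongly with probability at least $1/4$. So $j$ stays calm through the cycle with probability at most $(3/4)^\ell$.

After discarding a further event of probability at most $\varepsilon$, each component of $G^+-d$ is entirely calm or entirely alarmed in every quiet cycle.

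Fix a quiet cycle, and let $C$ consist of the communities $B(d,j)$ of the alarmed honest players $j$. By the claim, in the work block for $a$ the neighbors of $d$ play $z_{d,C}(a)$, apart from exploration. A calm neighbor $h$ has only calm honest neighbors and does not trigger rule 2. By (a),
$$\|Q_h(\bar\alpha,a_{-d})-Q_h(a)\|\le2\varepsilon.$$
A reward is a function of the player's own action and signal, so $r_h(\bar\alpha,a_{-d})=r_h(a)+O(\varepsilon)$. By Hoffman's bound, $\bar\alpha$ is within $O(\varepsilon)$ of $P_{d,C}(a)$. By (b), player $d$ averages at most $g_{d,C}(a)+O(\varepsilon)$ in this block.

This block takes a share $x(a)+O(\varepsilon)$ of the cycle, and quizzes take a share $O(\varepsilon)$. So $d$ averages at most
$$r_d(x)+\gamma_{d,C}(x,\theta)+O(\varepsilon)\le r_d(x)+O(\varepsilon)$$
in a quiet cycle. The other cycles and the exceptional events add $O(\varepsilon)$.

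If nobody deviates, then with probability at least $1-\varepsilon$ every estimate is within $\delta$ of its baseline value and no rule ever applies. The expected average rewards are then $r(x)+O(\varepsilon)$. Lemma 1 now gives Proposition 4. ∎

### 6.4 A Note on Harmful Defection

The proof of Theorem 1 uses Assumption 1 only to obtain (3). Its conclusion therefore holds whenever there is a mixed profile $D$ such that, for every $(d,U)$ satisfying (S1) and all $a$ and $\bar\alpha$, some $\alpha'$ satisfies (3). Two further classes of games have this property.

In any two-player game, let each $D_i$ be a minmax action against the other player. For $U=N$ take $\alpha'=\bar\alpha$. For $U=\{d\}$ take a maxmin action of $d$ and apply the minimax theorem.

In a sum of separate bilateral games, each player chooses $a_i=(a_{ij})_{j\ne i}$ from a product set, and
$$r_i(a)=\sum_{j\ne i}f_{ij}(a_{ij},a_{ji})$$
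for arbitrary functions $f_{ij}$. Let $D_i$ play a minmax action against each partner. Here (S1) implies that the rewards of $H$ do not depend on the actions of $O$. Let $\alpha'$ agree in distribution with $\bar\alpha$ in $d$'s games with $H$, and play a maxmin action in each game with $O$. The rewards of $H$ are unchanged. In each game with $O$, player $d$ secures at least what $\bar\alpha$ earns against $D$. This gives (3).
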